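\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Fluctuations of Gaussian patterned matrices]{Fluctuations of eigenvalues of some Gaussian patterned matrices: a proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Adhikari and Saha for $\Tr(A_n^p)$. Here $A_n$ is an $n\times n$ circulant, symmetric circulant, reverse circulant or Hankel matrix built from i.i.d.\ standard normal variables, and $p$ is even in the last two cases. The proof compares the trace, coefficient by coefficient, with a sum of powers of independent normal variables, and needs no spectral norm estimate. It bounds the total variation distance between the standardized trace and $N(0,1)$ by $500^p/\sqrt n$, which extends the range of exponents from $o(\log n/\log\log n)$ to $\frac1{13}\log n$.
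\end{abstract}

\maketitle

\section{Introduction and main results}

If an $n\times n$ matrix $A_n$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then the most basic linear statistics of its spectrum are the power sums
$$
\Tr(A_n^p)=\sum_{k=1}^n\lambda_k^p .
$$
Central limit theorems for these sums go back to the work of Arharov \cite{arharov} and Jonsson \cite{jonsson} on sample covariance matrices. Chatterjee \cite{chatterjee} proved one, in total variation, for Gaussian Toeplitz matrices. For fixed exponents and more general entries, convergence in distribution for patterned matrices has been studied by the method of moments; see \cite{liu2012}, \cite{AS2} and \cite{KMS}.

We consider the following matrices. Each has the form $A_n=(x_{L(i,j)})_{i,j=1}^n$, where $x_0,\ldots,x_{2n-1}$ is the \emph{input sequence}.

\vspace{.2cm}
\noindent\textbf{Circulant matrix:} $L(i,j)$ is the residue of $j-i$ modulo $n$ in $\{0,\ldots,n-1\}$.

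\vspace{.1cm}
\noindent\textbf{Symmetric circulant matrix:} $L(i,j)=\min\{|i-j|,\,n-|i-j|\}$.

\vspace{.1cm}
\noindent\textbf{Symmetric Toeplitz matrix:} $L(i,j)=|i-j|$.

\vspace{.1cm}
\noindent\textbf{Reverse circulant matrix:} $L(i,j)$ is the residue of $i+j-1$ modulo $n$ in $\{1,\ldots,n\}$.

\vspace{.1cm}
\noindent\textbf{Hankel matrix:} $L(i,j)=i+j-1$.

\vspace{.2cm}
The input sequence is called \emph{Gaussian} when it is a vector $X=(X_0,\ldots,X_{2n-1})$ of independent $N(0,1)$ variables. In that case we put
$$
W_{n,p}=\frac{\Tr(A_n^p)-\E[\Tr(A_n^p)]}{\sqrt{\var[\Tr(A_n^p)]}} .
$$
Throughout, $Z$ is an $N(0,1)$ variable and $d_{TV}$ is the total variation distance. Our aim is a simple proof of the following result.

\begin{result}[Adhikari and Saha, Theorems 2 and 3 in \cite{AS}]\label{res:AS}
Take a Gaussian input sequence and positive integers $p_n=o(\log n/\log\log n)$. Then $d_{TV}(W_{n,p_n},Z)\to0$ for circulant and symmetric circulant matrices. If the $p_n$ are even, the same holds for reverse circulant and Hankel matrices.
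\end{result}

The proof in \cite{AS} follows Chatterjee's proof for Toeplitz matrices \cite[Theorem 4.5]{chatterjee}. It rests on his second order Poincar\'e inequality, which calls for an upper bound on the spectral norm of $A_n$ and a lower bound on the variance. The first is obtained from Dudley's entropy bound and Gaussian concentration, after Meckes \cite{meckes}. The second is obtained by selecting suitable families of indices, pattern by pattern. The later extensions to non-Gaussian inputs \cite{AS2} and to correlated entries \cite{raj} also use the second order Poincar\'e inequality and a norm bound, which in \cite{raj} comes from matrix concentration.

We use none of these tools, and obtain a stronger statement.

\begin{theorem}\label{thm:main}
Let $A_n$ be one of the five matrices above, with Gaussian input sequence. Let $p$ be a positive integer, assumed \textbf{even} if $A_n$ is reverse circulant or Hankel. Then
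$$
d_{TV}(W_{n,p},Z)\le \frac{500^p}{\sqrt n}.
$$
In particular, $d_{TV}(W_{n,p_n},Z)\to0$ for any sequence of such exponents with $p_n\le\frac1{13}\log n$ for all large $n$.
\end{theorem}

Theorem \ref{thm:main} contains Result \ref{res:AS}. The idea of the proof is as follows. Stein's method bounds the distance of a Gaussian polynomial $F$ from normality in terms of the variance of a second polynomial $\Gamma_F$. When the coefficients of $F$ are nonnegative, increasing them can only increase this variance. So we increase the coefficients of the trace until it becomes a sum of independent variables, where the variance is easy to estimate. The same comparison shows that the trace has few monomials, and then the Cauchy--Schwarz inequality bounds its own variance from below.

Several ingredients are known. The bound in terms of $\Gamma_F$ is due to Chatterjee \cite{chatterjee} and Nourdin and Peccati \cite{NP}, building on Stein \cite{stein}. The positive correlation of Gaussian monomials is used for variance lower bounds in \cite{chatterjee} and \cite{AS}. Expansions of traces over signed sums of indices appear in \cite{liu2011} and \cite{AS}. Comparison with circulant-type matrices is a familiar way to bound norms, as in the appendix of \cite{AS}. What appears to be new is the use of positivity to bound $\var[\Gamma_F]$ from \emph{above}, together with the common lower bound for the variance of the trace.

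Section \ref{sec:proof} contains the proof of Theorem \ref{thm:main}, followed by a remark showing that the order $\log n$ cannot be improved for circulant matrices. The appendix proves the Stein bound, so that no outside result is needed. The formulas for limiting variances and the norm estimate in \cite{AS} are separate results, which we neither use nor reprove.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Polynomials below are real polynomials in $x=(x_0,\ldots,x_{2n-1})$, evaluated at $X$ inside expectations and variances. We write $P\preceq Q$ if all coefficients of $Q-P$ are nonnegative. For a homogeneous polynomial $F$ of degree $p\ge1$, define
\begin{equation}\label{eqn:gamma}
U_F=\sum_{0\le r<p/2}\frac{\Delta^rF}{p(p-2)\cdots(p-2r)},
\qquad
\Gamma_F=\nabla F\cdot\nabla U_F,
\end{equation}
where $\Delta$ is the Laplacian. We use the Stein bound in the following form, proved in the appendix.

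\begin{result}[\cite{chatterjee}, \cite{NP}]\label{res:stein}
If $F$ is a nonzero homogeneous polynomial of positive degree, then
$$
d_{TV}\left(\frac{F(X)-\E[F]}{\sqrt{\var[F]}},\,Z\right)\le\frac{2\sqrt{\var[\Gamma_F]}}{\var[F]}.
$$
\end{result}

For the rest of the proof, $A_n$ and $p$ are as in Theorem \ref{thm:main}. We may assume $2\le p\le n$, since the trace is $nX_0$ when $p=1$ and the bound is trivial when $p>n$. Put
$$
F(x)=\Tr(A_n^p),\qquad
G(x)=\sum_{k=0}^{n-1}(v_k\cdot x)^p,
\quad\mbox{where } v_k=\Big(2\cos\frac{2\pi jk}{n}\Big)_{j=0}^{2n-1}.
$$
The polynomial $G$ is the same for all five patterns. We need four lemmas, and only the second depends on the pattern.

\begin{lemma}\label{lem:positive}
If $0\preceq P\preceq Q$, then $\var[P]\le\var[Q]$. If $P=\sum_\alpha c_\alpha x^\alpha\succeq0$ has no constant term, then $\var[P]\ge\sum_\alpha c_\alpha^2$.
\end{lemma}

\begin{lemma}\label{lem:compare}
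$0\preceq F\preceq G$.
\end{lemma}

\begin{lemma}\label{lem:lower}
$\var[F]\ge 5^{-p}(p-1)!\,n^{p+1}$.
\end{lemma}

\begin{lemma}\label{lem:upper}
$\var[\Gamma_G]\le n\,(16pn)^{2p}$.
\end{lemma}

We first deduce the theorem and then return to the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
On polynomials with nonnegative coefficients, the order $\preceq$ is preserved by derivatives, sums, products and positive multiples. No other operation occurs in \eqref{eqn:gamma}, so Lemma \ref{lem:compare} gives $0\preceq\Gamma_F\preceq\Gamma_G$. Hence $\var[\Gamma_F]\le\var[\Gamma_G]$ by Lemma \ref{lem:positive}. Result \ref{res:stein} and Lemmas \ref{lem:lower} and \ref{lem:upper} now give
$$
d_{TV}(W_{n,p},Z)\le\frac{2\sqrt n\,(16pn)^p\,5^p}{(p-1)!\,n^{p+1}}
=2p\cdot\frac{p^p}{p!}\cdot\frac{80^p}{\sqrt n}
\le\frac{(160e)^p}{\sqrt n}\le\frac{500^p}{\sqrt n},
$$
because $2p\le2^p$ and $p^p/p!\le e^p$. The last assertion follows from $\log 500<13/2$.
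\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
The moment $\mu_a=\E[Z^a]$ is $0$ for odd $a$ and $1\cdot3\cdots(a-1)$ for even $a$. These are nonnegative integers with $\mu_{a+b}\ge\mu_a\mu_b$. So the covariance of two monomials,
$$
\Cov(X^\alpha,X^\beta)=\prod_j\mu_{\alpha_j+\beta_j}-\prod_j\mu_{\alpha_j}\mu_{\beta_j},
$$
is a nonnegative integer. When $\alpha=\beta\ne0$ it is not zero, so it is at least $1$. Both claims follow by expanding the variances bilinearly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $S$ be the set of sequences $(\epsilon_r,j_r)_{r=1}^p$ with terms in $\{\pm1\}\times\{0,\ldots,2n-1\}$ such that $\sum_r\epsilon_rj_r\equiv0$. All congruences are modulo $n$. With $\omega=e^{2\pi i/n}$, we have $v_k\cdot x=\sum_{\epsilon,j}\omega^{\epsilon jk}x_j$. Taking the $p$-th power and summing over $k$ gives
\begin{equation}\label{eqn:G}
G(x)=n\sum_{S}x_{j_1}\cdots x_{j_p}.
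\end{equation}
On the other hand,
$$
F(x)=\sum_{i_1,\ldots,i_p=1}^n x_{j_1}\cdots x_{j_p},
\qquad\mbox{where } j_r=L(i_r,i_{r+1}),\quad i_{p+1}=i_1.
$$
We attach signs to each term of this sum.
\begin{itemize}
\item For circulant, symmetric circulant and Toeplitz matrices, choose $\epsilon_r$ so that $\epsilon_rj_r\equiv i_{r+1}-i_r$.
\item For reverse circulant and Hankel matrices, $j_r\equiv i_r+i_{r+1}-1$ and $p$ is even. Take $\epsilon_r=(-1)^r$.
\end{itemize}
In both cases $\sum_r\epsilon_rj_r$ telescopes to $0$ modulo $n$, and $i_{r+1}$ is determined by $i_r$ and $(\epsilon_r,j_r)$. Thus $(i_1,\ldots,i_p)\mapsto(i_1,(\epsilon_r,j_r)_{r=1}^p)$ is an injection into $\{1,\ldots,n\}\times S$. Comparing with \eqref{eqn:G} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
A monomial in \eqref{eqn:G} is determined by the multiset of the first $p-1$ pairs $(\epsilon_r,j_r)$ together with the last pair. There are $\binom{4n+p-2}{p-1}$ such multisets, and for each of them the congruence leaves four choices for the last pair. By Lemma \ref{lem:compare} and since $p\le n$, the number $M$ of monomials occurring in $F$ satisfies
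$$
M\le4\binom{4n+p-2}{p-1}\le\frac{5^pn^{p-1}}{(p-1)!}.
$$
The coefficients $c_\alpha$ of $F$ add up to $F(1,\ldots,1)=n^p$. By Lemma \ref{lem:positive} and the Cauchy--Schwarz inequality,
\[
\var[F]\ge\sum_\alpha c_\alpha^2\ge\frac{n^{2p}}{M}\ge\frac{(p-1)!\,n^{p+1}}{5^p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
We have $v_{n-k}=v_k$ and
$$
v_k\cdot v_l=\sum_{j=0}^{2n-1}(\omega^{jk}+\omega^{-jk})(\omega^{jl}+\omega^{-jl})
=4n\big(\mathbf 1_{\{k\equiv l\}}+\mathbf 1_{\{k\equiv-l\}}\big).
$$
So the vectors $e_k=v_k/|v_k|$, $0\le k\le n/2$, are orthonormal, and
$$
G(x)=\sum_{0\le k\le n/2}b_k\,(e_k\cdot x)^p,
$$
where $b_k=(8n)^{p/2}$ if $k\in\{0,n/2\}$ and $b_k=2(4n)^{p/2}$ otherwise. As $p\ge2$, we always have $b_k^2\le(8n)^p$.

For a polynomial $f$ in one variable, the function $f(e_k\cdot x)$ has gradient $f'(e_k\cdot x)e_k$ and Laplacian $f''(e_k\cdot x)$. Hence \eqref{eqn:gamma} and orthonormality give
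$$
\Gamma_G(x)=\sum_{0\le k\le n/2}b_k^2\,\tau(e_k\cdot x),
\qquad
\tau(z)=p\sum_{0\le r<p/2}z^{2(p-1-r)}\prod_{s=1}^r(p+1-2s).
$$
By the AM--GM inequality, $\mu_{2m}=1\cdot3\cdots(2m-1)\le m^m$. So the $L^2$ norm of $Z^{2s}$ is at most $(2p)^s$ for $0\le s\le p$, and
$$
\|\tau(Z)\|_{L^2}\le p\sum_{r\ge0}(2p)^{p-1-r}p^r=(2p)^p.
$$
The variables $e_k\cdot X$ are independent and standard normal, and there are at most $n$ of them. Therefore
\[
\var[\Gamma_G]=\sum_{0\le k\le n/2}b_k^4\,\var[\tau(Z)]\le n\,(8n)^{2p}(2p)^{2p}.\qedhere
\]
\end{proof}

\subsection{Concluding remarks}
We have not optimized the constants in Theorem \ref{thm:main}. However, $\frac1{13}$ cannot be replaced by an arbitrarily large constant. Let $A_n$ be the Gaussian circulant matrix, with $n$ large and $p=\lceil300\log n\rceil$. Its eigenvalues are $\lambda_k=\sum_{j=0}^{n-1}X_j\omega^{jk}$, whose real and imaginary parts are centered normal with variance at most $n$. By a union bound, $\max_k|\lambda_k|^2\le8n\log n$ with probability at least $1-4/n$. On this event, Lemma \ref{lem:lower} gives
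$$
\frac{F(X)^2}{\var[F]}\le\frac{n^2(8n\log n)^p\,5^p}{(p-1)!\,n^{p+1}}
\le np\Big(\frac{40e\log n}{p}\Big)^p\le np\,2^{-p}\longrightarrow0 .
$$
So $W_{n,p}$ differs from a deterministic number by a quantity that tends to $0$ in probability, and it cannot converge to $N(0,1)$.

\section{Appendix}

Here we prove Result \ref{res:stein} by the standard argument of \cite{stein}, \cite{chatterjee} and \cite{NP}. That argument inverts the Ornstein--Uhlenbeck operator $x\cdot\nabla-\Delta$. For a homogeneous polynomial, the finite sum $U_F$ does this.

\begin{proof}[Proof of Result \ref{res:stein}]
Let $F$ have degree $p$, and put $\sigma^2=\var[F]$ and $W=(F(X)-\E[F])/\sigma$. Euler's identity says that $x\cdot\nabla(\Delta^rF)=(p-2r)\Delta^rF$. So when $x\cdot\nabla-\Delta$ is applied to $U_F$, the sum telescopes:
$$
x\cdot\nabla U_F-\Delta U_F=F-c .
$$
Here $c$ is a multiple of $\Delta^{\lceil p/2\rceil}F$, hence a constant. Let $g$ be a $C^1$ function whose gradient has at most polynomial growth. Gaussian integration by parts gives
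\begin{equation}\label{eqn:ibp}
\E[(F-c)\,g]=\E[\nabla g\cdot\nabla U_F].
\end{equation}
Taking $g=1$ shows that $c=\E[F]$. Taking $g=F$ then shows that $\E[\Gamma_F]=\sigma^2$.

Let $h:\mathbb R\to[0,1]$ be continuous, write $\bar h=h-\E[h(Z)]$, and set
$$
\varphi(w)=e^{w^2/2}\int_{-\infty}^w\bar h(t)e^{-t^2/2}\,dt=-e^{w^2/2}\int_w^\infty\bar h(t)e^{-t^2/2}\,dt .
$$
Then $\varphi'(w)-w\varphi(w)=\bar h(w)$. Since $|\bar h|\le1$, we have
$$
|w\varphi(w)|\le e^{w^2/2}\int_{|w|}^\infty te^{-t^2/2}\,dt=1,
$$
and so $|\varphi'|\le2$. Taking $g=\varphi((F-c)/\sigma)$ in \eqref{eqn:ibp} gives $\E[W\varphi(W)]=\sigma^{-2}\E[\varphi'(W)\Gamma_F]$. Therefore
$$
\big|\E[h(W)]-\E[h(Z)]\big|
=\Big|\E\Big[\varphi'(W)\Big(1-\frac{\Gamma_F}{\sigma^2}\Big)\Big]\Big|
\le\frac{2\sqrt{\var[\Gamma_F]}}{\sigma^2}.
$$
The supremum of the left side over all such $h$ is $d_{TV}(W,Z)$.
\end{proof}

\begin{thebibliography}{99}

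\bibitem{AS} K. Adhikari and K. Saha, \emph{Fluctuations of eigenvalues of patterned random matrices}, J. Math. Phys. \textbf{58} (2017), no.~6; arXiv:1610.00864.

\bibitem{AS2} K. Adhikari and K. Saha, \emph{Universality in the fluctuation of eigenvalues of random circulant matrices}, Statist. Probab. Lett. \textbf{138} (2018), 1--8.

\bibitem{arharov} L. V. Arharov, \emph{Limit theorems for the characteristic roots of a sample covariance matrix}, Dokl. Akad. Nauk SSSR \textbf{199} (1971), 994--997.

\bibitem{chatterjee} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{jonsson} D. Jonsson, \emph{Some limit theorems for the eigenvalues of a sample covariance matrix}, J. Multivariate Anal. \textbf{12} (1982), 1--38.

\bibitem{KMS} Kiran Kumar A. S., S. N. Maurya and K. Saha, \emph{CLT for generalized patterned random matrices: a unified approach}, arXiv:2402.03745 (2024).

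\bibitem{liu2012} D.-Z. Liu, X. Sun and Z.-D. Wang, \emph{Fluctuations of eigenvalues for random Toeplitz and related matrices}, Electron. J. Probab. \textbf{17} (2012), no.~95, 1--22.

\bibitem{liu2011} D.-Z. Liu and Z.-D. Wang, \emph{Limit distribution of eigenvalues for random Hankel and Toeplitz band matrices}, J. Theoret. Probab. \textbf{24} (2011), 988--1001.

\bibitem{meckes} M. W. Meckes, \emph{On the spectral norm of a random Toeplitz matrix}, Electron. Comm. Probab. \textbf{12} (2007), 315--325.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Stein's method on Wiener chaos}, Probab. Theory Related Fields \textbf{145} (2009), 75--118.

\bibitem{raj} F. Rajasekaran, \emph{Fluctuations of eigenvalues for generalized patterned Gaussian random matrices}, arXiv:2405.07400 (2024).

\bibitem{stein} C. Stein, \emph{Approximate computation of expectations}, IMS Lecture Notes--Monograph Series, vol.~7, Institute of Mathematical Statistics, Hayward, CA, 1986.

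\end{thebibliography}

\end{document}
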